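\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\osc}{osc}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\shuffle}{\mathbin{\sqcup\mkern-3mu\sqcup}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

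\title{Identification of Gaussian Processes from Expected Signatures\\ without Time Augmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The signature forgets the speed at which a path is run, so in general the expected signature determines at most the law of an unparametrized curve. We prove that for Gaussian processes the lost clock can be recovered. Under non-degeneracy conditions, two Gaussian rough paths have the same expected signature if and only if their laws differ by a \emph{deterministic} time change. This holds for independent coordinates in every dimension $d\ge2$ and for correlated coordinates in every dimension $d\ge3$. For stationary processes the time change is the identity, so the expected signature of one block determines the full law of the increments on that block. The proof does not use roughness of the paths and covers smooth and analytic processes. It rests on a rigidity theorem for random time changes of continuous Gaussian processes. For independent coordinates we also give an explicit inversion formula and a stability estimate at finite truncation. Identification fails in dimension one, at every fixed truncation level, and for exponentially mixing non-Gaussian processes.
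\end{abstract}

\section{Introduction}

We determine what the expected signature of a Gaussian process says about the process. Under a growth condition, the expected signature fixes the law of the signature \citep{CL16}, and the signature fixes the path up to tree-like equivalence \citep{HL10,BGLY16}. The time parametrization is lost along the way. Results that characterize the law of a process therefore add time as an extra coordinate \citep{CO22}.

The statistical theory of the expected signature does not assume such a coordinate. \citet{Schenck26} bounds the error of block averaging along one stationary trajectory and applies the bound to fractional Ornstein--Uhlenbeck (fOU) processes without augmentation. \citet{LPV25} prove limit theorems, and \citet{Huber26} obtains minimax rates for Gaussian models. To use these estimates for fitting a model, as in the expected-signature matching of \citet{PL11}, one must know that different models have different expected signatures. Stationarity and mixing do not ensure this: Section~\ref{sec:counter} exhibits two different exponentially mixing processes whose expected signatures agree for every block length. The obstacle is that a \emph{random} time change, which may depend on the whole path, leaves the signature unchanged.

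For Gaussian processes this obstacle disappears. Let $X$ and $Y$ be Gaussian rough paths on $[0,1]$, started at zero and satisfying the assumptions of Section~\ref{sec:ass}. Theorem~\ref{thm:main} states that
\begin{equation}\label{eq:intro}
\E[S(\bX)]=\E[S(\bY)]\quad\Longleftrightarrow\quad Y\circ\psi\eqd X\ \text{ for a deterministic time change }\psi .
\end{equation}
If both processes have stationary increments, then $\psi$ is the identity. The target of the block-averaging estimator thus determines the covariance of the increments at every lag within the block, with no parametric model.

The closest earlier results recover time in one of two ways. The first supplies a deterministic clock, as in \citet{CO22} and, for more general deterministic augmentations, \citet[Thm.~1.5]{HP26}. The second reads time from the local oscillations of the path, as quadratic variation does for Brownian motion, whose paths are determined by their signatures \citep{LQ13}. That route needs information about the roughness of the process and gives nothing for differentiable paths. \citet{BG15} prove almost sure uniqueness up to reparametrization for a class of Gaussian processes, and \citet{AFS19} study identifiability within finite-dimensional Brownian models. We know of no earlier result of the form \eqref{eq:intro} for general covariances.

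Our starting point is that the endpoint of a path does not depend on its parametrization. Reweighting a Gaussian law by an exponential of the endpoint adds a deterministic drift, and a very large drift acts as a clock. The proofs deal with two difficulties: this clock may stop on intervals, and for correlated coordinates the drift hides all fluctuations tangent to it.

Section~\ref{sec:prelim} sets out notation and assumptions, and Section~\ref{sec:main} states the results. Section~\ref{sec:fou} checks the assumptions for fOU processes, including correlated ones. Section~\ref{sec:counter} gives counterexamples, and Section~\ref{sec:disc} lists the cases left open. Appendix~\ref{app:proofs} proves the identification theorems and Appendix~\ref{app:inv} the quantitative statements.

\section{Preliminaries}\label{sec:prelim}

We rescale the block to $[0,1]$ and subtract the initial value, so that all processes are continuous and start at $0$. A \emph{time change} is an increasing homeomorphism of $[0,1]$. A path is \emph{nowhere constant} if it is constant on no interval of positive length. When we assume stationary increments, we use only that the law of $X_t-X_s$ depends on $t-s$ alone.

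\subsection{Tensor Algebra}

We write $\langle w,\mathbf a\rangle$ for the coefficient of a word $w$ over $\{1,\dots,d\}$ in a tensor series $\mathbf a$, and $\|\mathbf a\|^2=\sum_w\langle w,\mathbf a\rangle^2$. The word $1^k$ consists of $k$ copies of the letter $1$, and $\shuffle$ is the shuffle product.

\subsection{Rough Paths}

The signature of a geometric $p$-rough path $\mathbf x$ over $[s,t]$ is $S(\mathbf x)_{s,t}$. We put $S(\mathbf x)=S(\mathbf x)_{0,1}$ and write $S^{(M)}$ for its truncation at level $M$. Signatures satisfy $\langle u,S\rangle\langle w,S\rangle=\langle u\shuffle w,S\rangle$. We use four known facts.

\begin{enumerate}
\item[(F1)] If $h$ is continuous with finite $q$-variation, $q\le p$ and $1/p+1/q>1$, then $(\mathbf x,h)$ has a canonical joint geometric lift. The resulting translation $T_h\mathbf x$ is continuous in $(\mathbf x,h)$, and $\|T_h\mathbf x\|_{p\text{-var};I}\le C(\|\mathbf x\|_{p\text{-var};I}+\|h\|_{q\text{-var};I})$ on every interval $I$ \citep[Sec.~9.4]{FV10}.
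\item[(F2)] The integral of a smooth one-form along $\mathbf x$ is linear in the form and continuous under locally uniform convergence of the form and its derivatives \citep[Ch.~10]{FV10}. For a polynomial form, the integral over $[s,t]$ is a linear combination of the coordinates of $S(\mathbf x)_{s,t}$ at non-empty words.
\item[(F3)] If two geometric rough paths have the same signature and $t\mapsto S_{0,t}$ is injective for both, then they differ by a time change. This is the uniqueness of the reduced path \citep[Sec.~4]{BGLY16}.
\item[(F4)] If two random signatures have the same expectation, and this tensor series has infinite radius of convergence, then they have the same law \citep[Prop.~6.1]{CL16}.
\end{enumerate}

\subsection{Curves}

An \emph{alignment} of two compact intervals $I,\tilde I$ is a continuous path $\rho=(\rho_1,\rho_2)$ from the lower left to the upper right corner of $I\times\tilde I$, with non-decreasing coordinates, parametrized so that $\rho_1(r)+\rho_2(r)=r$. We identify $\rho$ with its image. Its coordinates are $1$-Lipschitz, so alignments form a compact space in the uniform metric. We say that $\rho$ \emph{matches} two paths $x,\tilde x$ if $x\circ\rho_1=\tilde x\circ\rho_2$.

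\begin{definition}
Two processes \emph{trace the same random curve} if they can be realized on one probability space, together with a random alignment that matches them almost surely.
\end{definition}

\subsection{Assumptions}\label{sec:ass}

Let $X$ be a centered Gaussian process in $\R^d$, with covariance $\cK(s,t)=\E[X_sX_t^\top]$ and Cameron--Martin space $\cH$. The first assumption is the usual setting for Gaussian rough paths.

\begin{assumption}[Lift with complementary regularity]\label{ass:G}
There are $p\ge2$ and $q\ge1$ with $1/p+1/q>1$ such that the elements of $\cH$ have finite $q$-variation, and the lifts of the piecewise-linear interpolations of $X$ converge in probability, in $p$-variation, to a limit $\bX$ as the mesh tends to zero.
\end{assumption}

In addition we require one of the following two conditions.

\begin{assumption}[Independent coordinates]\label{ass:I}
We have $d\ge2$, the coordinates are independent, and $\Var(X^i_t-X^i_s)>0$ for all $i$ and all $s\ne t$.
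\end{assumption}

\begin{assumption}[Correlated coordinates]\label{ass:C}
We have $d\ge3$, and:
\begin{enumerate}
\item[(a)] for each $x\ne0$, the paths $\cK(\cdot,1)x$ and $\cK(\cdot,1)^\top x$ are nowhere constant;
\item[(b)] $\Cov(X_t-X_s)$ is invertible for $s\ne t$, and $\cK(\cdot,t)$ is $C^1$ on $(0,1)\setminus\{t\}$ for each $t$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:ass}
Assumption~\ref{ass:G} holds when the paths are $\beta$-H\"older for some $\beta>1/2$, with $p=2$ and $q=1/\beta$. It also holds for independent coordinates whose covariances have finite two-dimensional variation of order less than $3/2$ \citep[Ch.~15]{FV10}. For a stationary process, the variance condition in Assumption~\ref{ass:I} excludes only coordinates that are constant or periodic with period at most the block length. Assumption~\ref{ass:C}(a) holds whenever $\cK(1,1)$ is invertible and $\cK(\cdot,1)$ is real analytic on $(0,1)$, because $\cK(0,1)=0$.
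\end{remark}

\section{Main Results}\label{sec:main}

\begin{theorem}[Identification]\label{thm:main}
Let $X$ and $Y$ satisfy Assumption~\ref{ass:G}. Suppose that both satisfy Assumption~\ref{ass:I} or both satisfy Assumption~\ref{ass:C}.
\begin{enumerate}
\item[(i)] $\E[S(\bX)]=\E[S(\bY)]$ if and only if $Y\circ\psi\eqd X$ for a deterministic time change $\psi$.
\item[(ii)] If $X$ and $Y$ have stationary increments, then $\E[S(\bX)]=\E[S(\bY)]$ if and only if $X\eqd Y$ on $[0,1]$.
\end{enumerate}
\end{theorem}

The main step is a statement about curves, which needs no regularity beyond continuity. In its first part only one coordinate is Gaussian.

\begin{theorem}[Rigidity under random time changes]\label{thm:rigid}\leavevmode
\begin{enumerate}
\item[(i)] Let $A,\tilde A$ be real Gaussian processes, with $\Var(A_t-A_s)>0$ for $s\ne t$. Let $U,\tilde U$ be any almost surely nowhere constant processes in $\R^k$, with $U$ independent of $A$ and $\tilde U$ independent of $\tilde A$. If $(A,U)$ and $(\tilde A,\tilde U)$ trace the same random curve, then $\tilde U\circ\psi\eqd U$ for a deterministic time change $\psi$. If a time change $\psi_0$ satisfies $\tilde A\circ\psi_0\eqd A$, one may take $\psi=\psi_0$.
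\item[(ii)] Let $X,Y$ be centered Gaussian processes that trace the same random curve. Suppose that both satisfy Assumption~\ref{ass:I}, or that $d\ge3$ and both satisfy Assumption~\ref{ass:C}(a). Then $Y\circ\psi\eqd X$ for a deterministic time change $\psi$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
We reweight a matched coupling by $e^{n\zeta}$, where $\zeta$ is a linear function of the common endpoint, and let $n\to\infty$. The limiting alignment must match the two deterministic drifts, which pins it down wherever they move. In (i), each interval on which they stop has its own common increment, so the operation can be repeated. A maximality argument then makes the whole alignment deterministic.

For correlated coordinates, a component of the process remains visible near a local extremum of the same component of the drift. When $d\ge3$, Rolle's theorem lets us place two such extrema near any two prescribed times, which reveals the covariance.

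Theorem~\ref{thm:main} follows once we show that Gaussian paths have no tree-like pieces. Appendix~\ref{app:proofs} contains the complete proofs.
\end{proof}

For independent coordinates, the first reweighting can be carried out exactly on the expected signature.

\begin{proposition}[Inversion formula]\label{prop:formula}
Let $X$ satisfy Assumptions~\ref{ass:G} and~\ref{ass:I}. Put $\sigma^2=\Var(X^1_1)=2\langle11,\E[S(\bX)]\rangle$ and $m(t)=\sigma^{-2}\E[X^1_tX^1_1]$. If the word $w$ contains the letter $1$ exactly $k$ times, then
\begin{equation}\label{eq:formula}
\bigl\langle w,\E[S(m,X^2,\dots,X^d)]\bigr\rangle
=\sigma^{-2k}\sum_{0\le j\le k/2}\frac{(-\sigma^2/2)^j}{j!}\,\bigl\langle 1^{k-2j}\shuffle w,\ \E[S(\bX)]\bigr\rangle .
\end{equation}
\end{proposition}

When $m$ is strictly increasing, the left side is an expected signature augmented by a deterministic clock. This leads to a quantitative version of Theorem~\ref{thm:main}(ii). For $L\ge1$, let $\mathcal G_L$ be the class of processes with stationary increments that satisfy Assumptions~\ref{ass:G} and~\ref{ass:I}, have $\|\E[S(\bX)]\|\le L$, and whose variograms $v^X_i(t)=\Var(X^i_t)$ satisfy
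\begin{equation}\label{eq:class}
L^{-1}(t-s)^L\le v^X_i(t)-v^X_i(s)\le L(t-s)^{1/L},\qquad 0\le s\le t\le1 .
\end{equation}

\begin{theorem}[Stability]\label{thm:stab}
There are $C<\infty$ and $a\in(0,1]$, depending only on $L$, such that for all $X,Y\in\mathcal G_L$ and $M\ge1$,
\[
\max_i\|v^X_i-v^Y_i\|_\infty\le C\Bigl(\frac1M+M^M\bigl\|\E[S^{(M)}(\bX)]-\E[S^{(M)}(\bY)]\bigr\|\Bigr)^a .
\]
\end{theorem}

Now let $\widehat\Sigma$ be any estimator of $\E[S^{(M)}(\bX)]$, with mean-squared error $\MSE$. Given a model containing $X$, a \emph{matching estimator} is a measurably chosen member of the model whose truncated expected signature minimizes the distance to $\widehat\Sigma$ up to a tolerance $\tau\ge0$. Put $e=2\MSE^{1/2}+\tau$.

\begin{corollary}[Finite-sample recovery]\label{cor:est}\leavevmode
\begin{enumerate}
\item[(i)] In the model $\mathcal G_L$, the variograms $\hat v_i$ of a matching estimator satisfy
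\[
\E\max_i\|\hat v_i-v^X_i\|_\infty\le C(M^{-1}+M^Me)^a .
\]
\item[(ii)] Let $(X^\theta)$ be a model indexed by a compact box in $\R^k$, any two members of which satisfy the hypotheses of Theorem~\ref{thm:main}(ii). Suppose that distinct parameters give distinct laws on $[0,1]$, and that each coordinate of $\E[S(\bX^\theta)]$ is real analytic in $\theta$ near the box. Then there are a finite level $M$ and constants $C,a>0$, depending only on the model, such that a matching estimator at level $M$ satisfies $\E|\hat\theta-\theta|\le Ce^a$.
\end{enumerate}
\end{corollary}

Whenever the block-averaging bound of \citet{Schenck26} applies, part (ii) gives a polynomial rate in the number of observations. No identifiability hypothesis on signature moments is needed.

\section{Fractional Ornstein--Uhlenbeck Processes}\label{sec:fou}

Let $Z$ be the stationary solution of
\[
dZ_t=-\Theta Z_t\,dt+\Sigma\,dB^H_t ,
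\]
where $B^H$ is a $d$-dimensional fractional Brownian motion, $\Sigma$ is invertible, and the eigenvalues of $\Theta$ have positive real part. Put $X_t=Z_t-Z_0$.

\begin{proposition}\label{prop:fou}
For $H\in(1/4,1)$, the process $X$ satisfies Assumption~\ref{ass:G}. It satisfies Assumption~\ref{ass:I} if $d\ge2$ and $\Theta,\Sigma$ are diagonal, and Assumption~\ref{ass:C} whenever $d\ge3$.
\end{proposition}

\begin{proof}
The process $B^H$ satisfies Assumption~\ref{ass:G}. For $H<1/2$, take $p$ and $q$ slightly above $1/H$ and $(H+1/2)^{-1}$ \citep{FV06,FV10}. For $H\ge1/2$, take $p=5/2$ and $q=1$. Now $X=\Sigma B^H+D$, where $D$ is $C^1$ both pathwise and in mean square. Hence (F1) gives convergence of the interpolations, and every element of $\cH$ is a $C^1$ path plus $\Sigma$ times a Cameron--Martin path of $B^H$.

The spectral density of $Z$ is a positive multiple of $|\lambda|^{1-2H}(i\lambda+\Theta)^{-1}\Sigma\Sigma^\top(-i\lambda+\Theta^\top)^{-1}$. It is positive definite for $\lambda\ne0$, so all increments have invertible covariance. For $t>0$, the autocovariance $R(t)=\E[Z_tZ_0^\top]$ solves
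\[
R'(t)+\Theta R(t)=H(2H-1)\,\Sigma\Sigma^\top\int_0^\infty(t+u)^{2H-2}e^{-\Theta^\top u}\,du ,
\]
so $R$ is analytic away from $0$. Since $\cK(s,t)=R(s-t)-R(s)-R(-t)+R(0)$, the remaining conditions follow from Remark~\ref{rem:ass}.
\end{proof}

The expected signature therefore distinguishes such an fOU process from every other stationary Gaussian model that satisfies the same assumptions and has a different increment law on the block. By Remark~\ref{rem:ass}, the same is true of processes with independent squared-exponential or differentiable Mat\'ern coordinates, whose paths have no roughness from which to read the time.

\section{Counterexamples}\label{sec:counter}

\begin{proposition}\leavevmode
\begin{enumerate}
\item[(i)] Theorem~\ref{thm:main}(ii) fails for $d=1$.
\item[(ii)] For every $d\ge2$ and every finite $M$, it fails with $S^{(M)}$ in place of $S$.
\item[(iii)] There are two stationary, exponentially $\alpha$-mixing semimartingales in $\R^2$ whose signatures over $[0,\Delta]$ have the same law for every $\Delta>0$, while their increment processes on $[0,\Delta]$ have different laws for every $\Delta>0$.
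\end{enumerate}
\end{proposition}

\begin{proof}
(i) For $d=1$, the expected signature depends only on $\Var(X_1)$.

(ii) Take independent stationary coordinates with autocovariance $\sum_{j=1}^nc_je^{-jt^2}$, where $c\in(0,\infty)^n$. Distinct $c$ give distinct variograms on $[0,1]$. By Wick's formula, the truncated expected signature is a polynomial in $c$. By invariance of domain, this map is not injective once $n$ exceeds the dimension of the truncated tensor algebra.

(iii) Let $\Gamma$ be a stationary planar Ornstein--Uhlenbeck process with unit parameters. Independently, let $V^+$ be the stationary Markov chain that jumps $1\to2\to3\to1$ at rate one, and let $V^-$ run through the opposite cycle. Put
\[
T^\pm_t=\int_0^tV^\pm_s\,ds,\qquad Z^\pm=\Gamma\circ T^\pm .
\]
Each pair $(Z^\pm,V^\pm)$ is a stationary Markov process. The symmetric part of its generator has a spectral gap, so it is exponentially mixing. By time reversal, $T^+_\Delta\eqd T^-_\Delta$. The Stratonovich signatures $S(Z^\pm)_{0,\Delta}=S(\Gamma)_{0,T^\pm_\Delta}$ therefore have the same law. However, quadratic variation recovers $V^\pm$ from the increments of $Z^\pm$, and only $V^+$ can jump from $1$ to $2$.
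\end{proof}

\section{Discussion}\label{sec:disc}

For the stationary Gaussian processes treated here, the plain and the time-augmented expected signature of a block determine the same thing, namely the law of the increments. This is the most one can ask, since neither sees the starting point or the path outside the block. Gaussianity reduces random time changes to deterministic ones, and stationarity removes those.

Several cases remain open. Correlated coordinates in the plane are not covered, because the endpoint then has too few components to place two extrema at once. Neither are processes such as bridges, which return to an earlier value at a deterministic time. Our theorems concern laws, and they do not assert that a single signature determines a parametrized sample path. Finally, we do not claim that the bound in Theorem~\ref{thm:stab} is sharp. After optimizing over $M$ it gives only a logarithmic modulus of continuity, so a time coordinate may still help in practice.

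\appendix

\section{Proofs}\label{app:proofs}

We prove Theorem~\ref{thm:rigid} in Appendices~\ref{app:aux}--\ref{app:corr}, pass from signatures to curves in Appendix~\ref{app:sig}, and deduce Theorem~\ref{thm:main} in Appendix~\ref{app:end}.

\paragraph{Notation.}
A \emph{skeleton} is a closed subset of an alignment that contains both corners. A \emph{gap} of a skeleton is a pair of consecutive points $(s_0,\tilde s_0)$ and $(s_1,\tilde s_1)$. Its \emph{sides} are $[s_0,s_1]$ and $[\tilde s_0,\tilde s_1]$. We identify the gap with the parameter interval $[s_0+\tilde s_0,\,s_1+\tilde s_1]$.

Any sequence of random triples $(Z^n,\tilde Z^n,\rho^n)$, in which the laws of the two paths are fixed and $\rho^n$ is an alignment, is tight. To \emph{pass to a limit} means to take a weakly convergent subsequence and realize it with almost sure uniform convergence, by Skorokhod's theorem.

\subsection{Auxiliary Lemmas}\label{app:aux}

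\begin{lemma}[Matching deterministic paths]\label{lem:match}
Suppose that two continuous paths $x,\tilde x$ are matched by some alignment, and let $P$ be the intersection of all alignments that match them. Then $P$ is a skeleton, and $x,\tilde x$ are constant on the respective sides of each gap of $P$. If $x$ and $\tilde x$ are nowhere constant, the matching alignment is unique and is the graph of an increasing homeomorphism.
\end{lemma}

\begin{proof}
Clearly $P$ is a skeleton. Fix a matching alignment $\rho$ and a parameter $r$ interior to a gap. Then $\rho(r)\ne\rho^*(r)$ for another matching alignment $\rho^*$. Let $(r_-,r_+)$ be the maximal interval around $r$ on which $\rho\ne\rho^*$. Exchanging the roles of $x$ and $\tilde x$ if necessary, assume that $\delta=\rho^*_2-\rho_2$ is positive there.

Take $r_0\in(r_-,r_+)$. The intermediate value theorem gives $r'\in[r_0,r_+]$ with $\rho_1^*(r')=\rho_1(r_0)$, and then $r_1\in[r_0,r_+]$ with $\rho_2(r_1)=\rho^*_2(r')$. Since both alignments match,
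\[
x(\rho_1(r_1))=\tilde x(\rho_2^*(r'))=x(\rho_1(r_0)).
\]
Moreover $r_1\ge r_0+\delta(r_0)$. Iterating gives a sequence that reaches or converges to $r_+$, so $x(\rho_1(r_0))=x(\rho_1(r_+))$. Thus $x\circ\rho_1=\tilde x\circ\rho_2$ is locally constant inside the gap, and hence constant on it.

If both paths are nowhere constant, there are no gaps, so $\rho=P$. In that case $\rho$ also contains no horizontal or vertical segment.
\end{proof}

\begin{lemma}[Stationarity]\label{lem:stat}
Let $U,\tilde U$ have stationary increments, with $U$ almost surely nowhere constant. If $\tilde U\circ\psi\eqd U$ for a deterministic time change $\psi$, then $\psi$ is the identity.
\end{lemma}

\begin{proof}
Put $g(t)=\E[1\wedge|U_t|]$ and define $\tilde g$ likewise. Then
\[
g(\delta)=\tilde g(D_\delta(s)),\qquad D_\delta(s)=\psi(s+\delta)-\psi(s),\qquad 0\le s\le1-\delta .
\]
If $D_\delta$ is not constant, then $\tilde g$ takes the value $g(\delta)$ on an interval of positive length. There are only countably many such values. The continuous function $g$ vanishes at $0$ but not identically on any $[0,\varepsilon]$, so it takes uncountably many values there. Hence there are $\delta_k\downarrow0$ for which $D_{\delta_k}$ is a constant $c_k$.

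Now $\psi(j\delta_k)=jc_k$ for $0\le j\le1/\delta_k$. Taking $j=\lfloor1/\delta_k\rfloor$ shows that $c_k/\delta_k\to1$, and taking $j=\lfloor t/\delta_k\rfloor$ gives $\psi(t)=t$.
\end{proof}

\subsection{Independent Coordinates}\label{app:ind}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}(i)]
Call a deterministic skeleton $P\subset[0,1]^2$ \emph{admissible} if there is a coupling of $(A,U)$, $(\tilde A,\tilde U)$ and a random alignment $\rho$ such that, almost surely,
\begin{enumerate}
\item[(a)] $P\subset\rho$;
\item[(b)] $\rho$ matches $U$ and $\tilde U$;
\item[(c)] $A\circ\rho_1-\tilde A\circ\rho_2$ is constant on each gap of $P$.
\end{enumerate}
If $\psi_0$ is given, we also require that $P$ lie in its graph. The skeleton consisting of the two corners is admissible by hypothesis. Conditions (a)--(c) are closed under uniform convergence. By Lemma~\ref{lem:match}, condition (b) makes $\rho$ the graph of a homeomorphism.

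\emph{Step 1: a maximal skeleton.} Consider a family of admissible skeletons that is totally ordered by inclusion, and let $P_\infty$ be the closure of its union. By separability, $P_\infty$ is the closure of the union of an increasing sequence $P_n$ from the family. Choose a coupling for each $P_n$ and pass to a limit. The limit satisfies (b). Its alignment contains every $P_n$, and hence $P_\infty$, which is therefore a skeleton. Each gap of $P_\infty$ lies in a gap of every $P_n$, so (c) holds for $P_\infty$ as well. Thus $P_\infty$ is admissible, and Zorn's lemma gives a maximal admissible skeleton $P$.

\emph{Step 2: reweighting.} Suppose that $P$ has a gap, with sides $[s_0,s_1]$ and $[\tilde s_0,\tilde s_1]$. Both have positive length, because $P$ lies in the graph of a homeomorphism. In a coupling for $P$, conditions (a) and (c) give
\[
\zeta:=A_{s_1}-A_{s_0}=\tilde A_{\tilde s_1}-\tilde A_{\tilde s_0}\quad\text{almost surely}.
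\]
Put $m(s)=\Cov(A_s,\zeta)$ and $\tilde m(s)=\Cov(\tilde A_s,\zeta)$. Reweight the coupling by the density $e^{n\zeta}/\E[e^{n\zeta}]$. This density is a function of $A$ alone, and also a function of $\tilde A$ alone. By the Cameron--Martin theorem and independence, the pairs $(A-nm,U)$ and $(\tilde A-n\tilde m,\tilde U)$ have, under the new measure, the original laws of $(A,U)$ and $(\tilde A,\tilde U)$.

We thus obtain couplings $(A^n,U^n,\tilde A^n,\tilde U^n,\rho^n)$ with the original marginals, which satisfy (a), (b) and the condition that
\begin{equation}\label{eq:cn}
A^n\circ\rho^n_1-\tilde A^n\circ\rho^n_2+n\bigl(m\circ\rho^n_1-\tilde m\circ\rho^n_2\bigr)\quad\text{is constant on each gap of }P .
\end{equation}
Pass to a limit $(A,U,\tilde A,\tilde U,\rho)$. It satisfies (a) and (b). Dividing \eqref{eq:cn} by $n$ shows that $m\circ\rho_1-\tilde m\circ\rho_2$ is constant on each gap of $P$.

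\emph{Step 3: a larger skeleton.} In each gap of $P$, restrict $m$ and $\tilde m$ to the two sides and subtract their initial values. These deterministic paths are matched by $\rho$. Add to $P$ the skeletons that Lemma~\ref{lem:match} assigns to them, in all gaps at once. The result is a deterministic skeleton $P^+$, with $P^+\subset\rho$ almost surely, and $m,\tilde m$ are constant on the sides of each gap of $P^+$. Since $m(s_1)-m(s_0)=\Var\zeta>0$, we have $P^+\ne P$.

We check (c) for $P^+$. Let $r,r'$ be interior to one of its gaps. Since $\rho$ is the graph of a homeomorphism, the points $\rho(r)$ and $\rho(r')$ lie in the \emph{open} rectangle spanned by this gap. So do $\rho^n(r)$ and $\rho^n(r')$ for large $n$. The term multiplied by $n$ in \eqref{eq:cn} then has the same value at $r$ and $r'$, and therefore so does $A^n\circ\rho^n_1-\tilde A^n\circ\rho^n_2$. Letting $n\to\infty$, and using continuity at the ends of the gap, proves (c).

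If $\psi_0$ is given, then $\tilde s_i=\psi_0(s_i)$, and so $m=\tilde m\circ\psi_0$. The graph of $\psi_0$ is then one of the matching alignments in every gap of $P$, and it contains $P^+$.

Hence $P^+$ is admissible, which contradicts maximality. So $P$ has no gaps, and $\rho=P$ is the graph of a deterministic time change $\psi$. Condition (b) gives $U=\tilde U\circ\psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}(ii) under Assumption~\ref{ass:I}]
Every coordinate is almost surely nowhere constant, since its increments between rational times are almost surely non-zero. Apply part (i) with $A=X^2$ and with $U$ the remaining coordinates. This gives $\psi_0$ with $Y^1\circ\psi_0\eqd X^1$. Apply part (i) again, now with $A=X^1$ and this $\psi_0$, to get $(Y^2,\dots,Y^d)\circ\psi_0\eqd(X^2,\dots,X^d)$. By independence, $Y\circ\psi_0\eqd X$.
\end{proof}

\subsection{Correlated Coordinates}\label{app:corr}

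\begin{proof}[Proof of Theorem~\ref{thm:rigid}(ii) under Assumption~\ref{ass:C}(a)]
Put $G(s)=\E[X_sX_1^\top]$ and $\tilde G(s)=\E[Y_sY_1^\top]$. In a matched coupling $X_1=Y_1$, so $G(1)=\tilde G(1)$.

\emph{Step 1: one clock for each direction.} Fix a unit vector $x$. Reweight the coupling in proportion to $e^{nx\cdot X_1}$ and subtract the resulting means. This gives $X^n\eqd X$, $Y^n\eqd Y$ and alignments $\rho^n$ with
\begin{equation}\label{eq:tilt}
X^n_s+nG(s)x=Y^n_{\tilde s}+n\tilde G(\tilde s)x\qquad\text{for all }(s,\tilde s)\in\rho^n .
\end{equation}
Pass to a limit, and call the resulting coupling $\pi_x$. Taking $(s,\tilde s)=(1,1)$ shows that $X_1=Y_1$ under $\pi_x$. Dividing \eqref{eq:tilt} by $n$ shows that the limiting alignment matches $Gx$ and $\tilde Gx$. By Lemma~\ref{lem:match}, it is the graph of the unique time change $\varphi_x$ with $Gx=(\tilde Gx)\circ\varphi_x$. By uniqueness and the compactness of the space of alignments, $x\mapsto\varphi_x$ is continuous in the uniform metric. In particular, the family $(\varphi_x)_{|x|=1}$ is equicontinuous.

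\emph{Step 2: the process is visible near an extremum.} Let $I=[s_0,s_1]$ with $s_0<s_1$, and let $a$ be a unit vector such that
\begin{equation}\label{eq:rolle}
a^\top\bigl(G(s_1)-G(s_0)\bigr)x=0 .
\end{equation}
We claim that, for every $s\in I$,
\begin{equation}\label{eq:visible}
\bigl\|a\cdot X_s-a\cdot Y_{\varphi_x(s)}\bigr\|_{L^2(\pi_x)}\le\varpi(|I|),
\end{equation}
where $\varpi$ does not depend on $x$ or $a$, and $\varpi(0+)=0$.

Put $f=a^\top Gx$ and $\tilde f=a^\top\tilde Gx=f\circ\varphi_x^{-1}$. By \eqref{eq:rolle}, $f$ attains its maximum or its minimum over $I$ at an interior point $s_*$. Changing the sign of $a$ if necessary, assume it is the maximum. Choose a closed interval $J$ in the interior of $I$, with $s_*$ in the interior of $J$. Let $J_n$ be the interval of times that $\rho^n$ pairs with $J$. For large $n$ we have $\varphi_x(s_*)\in J_n\subset\varphi_x(I)$. By \eqref{eq:tilt},
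\[
\max_J\bigl(a\cdot X^n+n(f-f(s_*))\bigr)=\max_{J_n}\bigl(a\cdot Y^n+n(\tilde f-f(s_*))\bigr).
\]
The left side lies between $a\cdot X^n_{s_*}$ and $\max_Ia\cdot X^n$. The right side lies between $a\cdot Y^n_{\varphi_x(s_*)}$ and $\max_{\varphi_x(I)}a\cdot Y^n$. In the limit, writing $\osc$ for oscillation,
\[
|a\cdot X_s-a\cdot Y_{\varphi_x(s)}|\le\osc_IX+\osc_{\varphi_x(I)}Y .
\]
Equicontinuity of $(\varphi_x)$ and dominated convergence give \eqref{eq:visible}.

\emph{Step 3: the clocks agree where they are needed.} For each $s\in[0,1]$ and each unit vector $a$, choose intervals $I_k\ni s$ whose lengths tend to zero. Choose linear hyperplanes $N_k(s,a)$ consisting of vectors $x$ that satisfy \eqref{eq:rolle} for $I_k$. After passing to a subsequence and relabeling, $N_k(s,a)$ converges to a hyperplane $N(s,a)$.

Every unit vector $x\in N(s,a)$ is a limit of unit vectors $x_k\in N_k(s,a)$. Apply \eqref{eq:visible} under $\pi_{x_k}$, take the covariance with $X_1=Y_1$, and let $k\to\infty$. This gives
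\[
G(s)^\top a=\tilde G(\varphi_x(s))^\top a .
\]
Since $d\ge3$, the unit sphere of $N(s,a)$ is connected. Its image under $x\mapsto\varphi_x(s)$ is therefore an interval on which $\tilde G^\top a$ is constant. By Assumption~\ref{ass:C}(a), this interval is a single point. Any two hyperplanes share a unit vector, again because $d\ge3$, so this point does not depend on $a$. Call it $\psi(s)$.

\emph{Step 4: the covariance.} Given $(s,a)$ and $(t,b)$, choose unit vectors $x_k\in N_k(s,a)\cap N_k(t,b)$. A subsequence converges to some $x\in N(s,a)\cap N(t,b)$, for which $\varphi_x(s)=\psi(s)$ and $\varphi_x(t)=\psi(t)$. Under $\pi_{x_k}$, the estimate \eqref{eq:visible} holds for both pairs at once. Letting $k\to\infty$ yields
\[
\E[(a\cdot X_s)(b\cdot X_t)]=\E[(a\cdot Y_{\psi(s)})(b\cdot Y_{\psi(t)})].
\]
We have also shown that, at any two times, $\psi$ agrees with some $\varphi_x$. So $\psi$ is strictly increasing, fixes $0$ and $1$, and is continuous by equicontinuity. Hence $\psi$ is a time change and $Y\circ\psi\eqd X$.
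\end{proof}

\subsection{From Signatures to Curves}\label{app:sig}

Let Assumption~\ref{ass:G} hold, and realize $X$ on path space. Fix a sequence of partitions along which the lifts converge almost surely, and let $\Omega_0$ be the set of paths for which they converge. The interpolations of any $h\in\cH$ converge in $q'$-variation for all $q'>q$. By (F1), therefore, $\Omega_0+\cH=\Omega_0$ and
\begin{equation}\label{eq:transl}
\bX(\omega+h)=T_h\bX(\omega),\qquad\omega\in\Omega_0,\ h\in\cH .
\end{equation}

The next lemma is due to \citet{CLL13} and \citet{CL16}. We recall the argument to show that it does not use independence of the coordinates.

\begin{lemma}[Growth]\label{lem:growth}
Under Assumption~\ref{ass:G}, the sum $\sum_wz^{|w|}|\langle w,S(\bX)\rangle|$ has moments of all orders for every $z>0$.
\end{lemma}

\begin{proof}
Let $N$ be the largest number of non-overlapping intervals on each of which $\bX$ has $p$-variation at least one. Choose $r$ with $\mathbb P(\|\bX\|_{p\text{-var}}\le r)\ge1/2$. If $\omega=\omega'+h$ with $\|\bX(\omega')\|_{p\text{-var}}\le r$ and $\|h\|_\cH\le\lambda$, then \eqref{eq:transl}, (F1) and superadditivity give $N(\omega)\le C(r^p+\lambda^q)$. By Borell's inequality,
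\[
\mathbb P\bigl(N>C(r^p+\lambda^q)\bigr)\le e^{-\lambda^2/2}.
\]
As $q<2$, all exponential moments of $N$ are finite. We can split $[0,1]$ into at most $N+1$ intervals of $p$-variation at most one. Factorial decay on each of them and Chen's identity bound the sum by $C_z^{N+1}$.
\end{proof}

The following proof detects pieces of a path by localized one-forms, an idea of \citet{LQ13} that \citet{BG15} developed for Gaussian processes.

\begin{lemma}[No tree-like pieces]\label{lem:tree}
Let $X$ satisfy Assumption~\ref{ass:G} and either Assumption~\ref{ass:I} or Assumption~\ref{ass:C}. Then $t\mapsto S(\bX)_{0,t}$ is almost surely injective.
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to fixed times.} Suppose that, with positive probability, $S(\bX)_{s,t}=1$ for some $s<t$. Then $X_s=X_t$, and by (F2) every smooth one-form integrates to zero over $[s,t]$. Since $X^1$ is nowhere constant and $X\eqd-X$, we may assume that $X^1$ exceeds $X^1_s$ somewhere in $(s,t)$.

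Choose rationals $y<y'$ between $X^1_s$ and that larger value, and rationals $r<r'$ in $(s,t)$ such that $X^1<y$ on $[s,r]\cup[r',t]$. By countability, there are deterministic $y,y',r,r'$ and a closed interval $J\subset(r,r')$ of positive length for which the following event $E$ has positive probability: $X^1>y'$ on $J$, and
\[
\int_r^{r'}f(X^1)\,d\bigl[g(X^2)\bigr]=0\qquad\text{for all smooth $f,g$ with $f=0$ on }(-\infty,y].
\]
Fix a smooth function $f_0$ equal to $0$ on $(-\infty,y]$ and to $1$ on $[y',\infty)$.

\emph{Step 2: differentiation.} Take any $h_1,\dots,h_n\in\cH$. Let $u=(u_j)$ and $w=(w_j)$ collect their first and second coordinates. By the Cameron--Martin and Fubini theorems, there is $\omega\in\Omega_0$ for which the set $\{\theta\in\R^n:\omega+\sum_j\theta_jh_j\in E\}$ has positive Lebesgue measure. After translating $\omega$, we may assume that $0$ belongs to this set and is a density point of it. For this $\omega$, and for $f,g$ as above, put
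\[
\Phi(\theta)=\int_r^{r'}f(X^1+\theta\cdot u)\,d\bigl[g(X^2+\theta\cdot w)\bigr].
\]
This is the integral of a smooth family of one-forms along the joint lift of $(\bX,u,w)$. So $\Phi$ is smooth and may be differentiated under the integral sign. By \eqref{eq:transl}, it vanishes on a set of density one at $0$. Hence all its derivatives vanish at $0$: otherwise its lowest non-zero Taylor term would keep it non-zero on an open cone near $0$.

We also record a consequence of the positivity of the increment variances. For each $i$, the $i$th coordinates of elements of $\cH$ separate the points of $[0,1]$. By compactness, finitely many of them suffice to give two disjoint compact sets of times disjoint images.

\emph{Step 3: independent coordinates.} Here we may take $u=0$. With $f=f_0$ and $g(z)=z^{|\alpha|}/|\alpha|!$, the identity $\partial^\alpha\Phi(0)=0$ reads $\int f_0(X^1)\,d[w^\alpha]=0$. By (F2),
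\[
\int_r^{r'}f_0(X^1)\,d[Q(w)]=0\qquad\text{for all smooth }Q .
\]
Choose $w$ and $Q$ so that $Q=0$ near $w([0,\min J])$ and $Q=1$ near $w([\max J,1])$. Since $X^1>y'$ on $J$, the integral equals $1$, a contradiction.

\emph{Step 4: correlated coordinates.} Take $g(z)=z$. For $|\alpha|\ge1$ choose $f$ with $f^{(|\alpha|-1)}=f_0$, and for $\alpha=0$ choose $f=f_0'$. Then $\partial^\alpha\Phi(0)=0$ gives
\[
\int_r^{r'}f_0'(X^1)Q(u)\,dX^2+\int_r^{r'}f_0(X^1)\,\nabla Q(u)\cdot dw=0
\]
for $Q(u)=u^\alpha$, and hence for all smooth $Q$. If $Q$ vanishes near $u(t)$ for every $t$ outside the interior of $J$, this reduces to
\begin{equation}\label{eq:div}
\int_J\nabla Q(u)\cdot dw=0 .
\end{equation}
This identity is deterministic and holds for every choice of $h_1,\dots,h_n$.

Let $h_1(t)=\E[X_t\xi]$, where $\xi$ is the increment of $X^1$ over $J$. Then $u_1$ is $C^1$ inside $J$ and has a positive increment over $J$. So $u_1'>0$ on a closed interval $J_1$ inside $J$. Let $J_2$ be a closed interval of positive length in the interior of $J_1$. Using further elements $h_j$, choose a smooth $\chi$ that equals $1$ near $u(J_2)$ and vanishes near $u(t)$ for every $t$ outside the interior of $J_1$. Let $F$ be any smooth function with compact support in the interior of $u_1(J_2)$.

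With $Q=\chi F(u_1)$, identity \eqref{eq:div} gives $\int_{J_2}F'(u_1)\,dw_1=0$. As $F$ is arbitrary, $dw_1=c\,du_1$ on $J_2$ for a constant $c$. Now let $h_2(t)=\E[X_t\eta]$, where $\eta$ is the increment of $X^2-cX^1$ over $J_2$. With $Q=\chi F(u_1)u_2$, identity \eqref{eq:div} and an integration by parts give
\[
\int_{J_2}F(u_1)\,d(w_2-cu_2)=0 .
\]
So $w_2-cu_2$ is constant on $J_2$. But its increment over $J_2$ is $\Var\eta$, which is positive by Assumption~\ref{ass:C}(b). This is a contradiction.
\end{proof}

\subsection{Completion of Proof}\label{app:end}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $Y\circ\psi\eqd X$. The interpolation of $X$ along a partition and the interpolation of $Y$ along its image under $\psi$ have signatures with the same law. Letting the mesh tend to zero gives $S(\bX)\eqd S(\bY)$. The expectations exist by Lemma~\ref{lem:growth}, and so they agree.

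Conversely, suppose that $\E[S(\bX)]=\E[S(\bY)]$. Lemma~\ref{lem:growth} and (F4) give $S(\bX)\eqd S(\bY)$. Couple $X$ and $Y$ by drawing a common signature and then drawing each path from its conditional law. By Lemma~\ref{lem:tree} and (F3), the two paths almost surely differ by a time change. The matching alignment is unique by Lemma~\ref{lem:match}. It is a measurable function of the two paths, because matching is a closed relation and alignments form a compact space.

Thus $X$ and $Y$ trace the same random curve, and Theorem~\ref{thm:rigid}(ii) proves (i). Part (ii) then follows from Lemma~\ref{lem:stat}.
\end{proof}

\section{Inversion and Stability}\label{app:inv}

\subsection{The Inversion Formula}

\begin{proof}[Proof of Proposition~\ref{prop:formula}]
By independence, $h=(m,0,\dots,0)$ is the element of $\cH$ associated with $X^1_1/\sigma^2$. The Cameron--Martin theorem and \eqref{eq:transl} give
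\[
\E\langle w,S(T_{\theta h}\bX)\rangle=\E\Bigl[\exp\Bigl(\frac{\theta X^1_1}{\sigma^2}-\frac{\theta^2}{2\sigma^2}\Bigr)\langle w,S(\bX)\rangle\Bigr].
\]
The random variable on the left is a polynomial in $\theta$ of degree at most $k$, and its coefficient of $\theta^k$ is $\langle w,S(m,X^2,\dots,X^d)\rangle$. Its values are integrable by Lemma~\ref{lem:growth}, and hence so are its coefficients. On the right, expand the exponential, write $(X^1_1)^l/l!=\langle1^l,S(\bX)\rangle$, and apply the shuffle identity. Comparing coefficients of $\theta^k$ gives \eqref{eq:formula}.
\end{proof}

\subsection{The Stability Estimate}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Constants depend only on $L$. Let $\varepsilon$ be the distance between the truncated expected signatures. We may assume that $M\ge6$ and, by relabeling the coordinates, treat only $i=2$. Put $n=\lfloor(M-2)/4\rfloor$. The clock of Proposition~\ref{prop:formula} is
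\[
m_X(t)=\frac{v^X_1(t)+v^X_1(1)-v^X_1(1-t)}{2v^X_1(1)} .
\]
By \eqref{eq:class}, it is a time change with $m_X(t)-m_X(s)\ge L^{-2}(t-s)^L$. Hence $W^X=X^2\circ m_X^{-1}$ satisfies $\|W^X_y-W^X_x\|_{L^2}\le C|y-x|^{1/(2L^2)}$.

\emph{Step 1: recovery in the clock $m_X$.} We use binomial concentration, as in the signature inversion of \citet{LX18}. For $x\in[0,1]$, let $l=\min(\lfloor nx\rfloor,n-1)$ and
\[
T^X_x=n!\sum_{j\le l}\bigl\langle1^j\,2\,1^{n-j},S(m_X,X^2)\bigr\rangle=\int_0^1\sum_{j\le l}\binom njy^j(1-y)^{n-j}\,dW^X_y .
\]
Integration by parts shows that $T^X_x$ is the average of $W^X$ against the $\mathrm{Beta}(l+1,n-l)$ density. The mean absolute distance of this distribution from $x$ is at most $Cn^{-1/2}$. Therefore $\|T^X_x-W^X_x\|_{L^2}\le Cn^{-1/(4L^2)}$.

By the shuffle identity and \eqref{eq:formula}, $\E[(T^X_y-T^X_x)^2]$ is $n!^2$ times a linear combination of at most $C^n$ coordinates of $\E[S(\bX)]$, all of length at most $4n+2\le M$. The coefficients are functions of $\sigma^2\in[1/L,L]$ whose values and Lipschitz constants are at most $C^n$. The coordinates are bounded by $L$, and the values of $\sigma^2$ for $X$ and $Y$ differ by at most $2\varepsilon$. Since $C^nn!^2\le C'M^M$, we obtain, for all $x,y$,
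\[
\bigl|\E[(W^X_y-W^X_x)^2]-\E[(W^Y_y-W^Y_x)^2]\bigr|\le\eta:=C\bigl(M^{-1/(4L^2)}+M^M\varepsilon\bigr).
\]
With $\psi=m_Y^{-1}\circ m_X$, this reads
\begin{equation}\label{eq:approx}
\bigl|v^X_2(t-s)-v^Y_2(\psi(t)-\psi(s))\bigr|\le\eta,\qquad0\le s\le t\le1 .
\end{equation}

\emph{Step 2: recovery of time.} We may assume $\eta\le1$, since the variograms are bounded by $L$. Divide $[0,1]$ into $k$ equal cells. By \eqref{eq:approx} and the lower bound in \eqref{eq:class}, the increments of $\psi$ over any two cells differ by at most $\delta=(2L\eta)^{1/L}$. Their average is $1/k$, so $\|\psi-\mathrm{id}\|_\infty\le k\delta+1/k$. The choice $k=\lceil\delta^{-1/2}\rceil$ makes this at most $C\eta^{1/(2L)}$.

Finally, \eqref{eq:approx} with $s=0$ and the upper bound in \eqref{eq:class} give
\[
\|v^X_2-v^Y_2\|_\infty\le\eta+C\eta^{1/(2L^2)} .
\]
The theorem follows with $a=1/(8L^4)$.
\end{proof}

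\subsection{Matching Estimators}

\begin{proof}[Proof of Corollary~\ref{cor:est}]
The truncated expected signature of a matching estimator is within $2\|\widehat\Sigma-\E[S^{(M)}(\bX)]\|+\tau$ of the true one. This quantity has mean at most $e$. Part (i) now follows from Theorem~\ref{thm:stab} and Jensen's inequality.

For (ii), let $B$ be the box and put
\[
F_w(\theta,\theta')=\bigl\langle w,\E[S(\bX^\theta)]-\E[S(\bX^{\theta'})]\bigr\rangle .
\]
By Theorem~\ref{thm:main}(ii), the common zero set of the $F_w$ in $B\times B$ is the diagonal. The ring of germs of real analytic functions along a compact box is Noetherian \citep{Frisch67}. So, for some finite $M$, the function $F=\sum_{|w|\le M}F_w^2$ has the same zero set.

The \L ojasiewicz inequality states that if $F,G$ are continuous subanalytic functions on a compact set and $G$ vanishes wherever $F$ does, then $|G|\le C|F|^b$ for some $C,b>0$ \citep[Thm.~6.4]{BM88}. Hence $|\theta-\theta'|\le CF(\theta,\theta')^{a/2}$ for some $a\in(0,1]$. Jensen's inequality completes the proof.
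\end{proof}

\end{document}
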